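\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{booktabs,tabularx,enumitem}
\usepackage[margin=0.9in]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\Exp}{\operatorname{Exp}}
\newcommand{\Log}{\operatorname{Log}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\Leb}{\operatorname{Leb}}
\newcommand{\R}{\mathbb R}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\title{\textbf{A Cut-Locus-Corrected Saddlepoint Formula\\ for Local and Global Empirical Fr\'echet Means}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
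We strengthen the cut-locus-corrected CLT of \cite{Pal26,HLW24} to a local limit theorem that remains sharp in the large-deviation range. The manifold is compact, and the sampling law has a continuous density near the cut locus and is not purely singular. First, we extend the second-order expansion of the Fr\'echet function to exponentially tilted laws, whose densities \textit{jump} across the cut locus. Second, we find the density of the empirical Fr\'echet mean with \textit{relative} error $o(1)$, uniformly on a \textit{fixed} neighborhood of a nondegenerate local or global population mean. The classical saddlepoint formula for M-estimators has to be multiplied by a new cut-locus correction: the probability that a Poisson sum of hinge functions stays below a paraboloid. Third, we deduce sharp tail asymptotics, and we recover the CLT in total variation. Examples on $S^1$ and $\mathbb{RP}^2$ conclude the paper. On the circle the correction has a closed form, which differs from the corrected Hessian away from the population mean.
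\end{abstract}

\section{Setting and dictionary of notation}

Throughout, $M$ is a smooth closed connected Riemannian manifold of dimension $m$, with distance $\rho$, and $C_x$ is the cut locus of $x$. A law $\nu$ has Fr\'echet function $F_\nu(x)=\int\rho^2(x,y)\,d\nu(y)$, and $F_n$ is the Fr\'echet function of the empirical law of an i.i.d.\ sample $\xi_1,\dots,\xi_n$ from $\mu$. Fix a compact set $K\subset M$ and a measurable minimizer $\hat p_n$ of $F_n$ over $K$. The choice $K=M$ gives global means, and a small closed ball gives local means.

Let $p$ be a critical point of $F_\mu$ at which $\Psi=\frac12\operatorname{Hess}F_\mu(p)$ is positive definite, and let $K$ be a small ball around $p$. Pal \cite[Corollary~1]{Pal26}, extending the theorem of Hotz, Le and Wood \cite{HLW24} for global means, proves
\begin{equation}\label{eq:clt}
\sqrt n\,\Log_p\hat p_n\xrightarrow{\mathcal D}N_m(0,\Psi^{-1}V_0\Psi^{-1}),\qquad V_0=\Cov(\Log_p\xi_1).
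\end{equation}
Both papers assume a continuous density near $C_p$, a volume bound for nearby cut loci, and an integrable pointwise Hessian. These are conditions (iii)--(v) of \cite[Theorem~1]{HLW24}. Qiu, Yao and Yu \cite{QYY26} have since shown that (iv) and (v) are redundant. All these results concern deviations of size $n^{-1/2}$. For deviations of fixed size, Jaffe and Santoro \cite{JS24} use exponential tilting to prove large deviation principles for barycenters, which determine probabilities up to factors $e^{o(n)}$. We cover both ranges, and those in between, up to a factor $1+o(1)$.

Our model is the saddlepoint theory of M-estimators \cite{Fie82,Sko90,JW98,AFR00}. Its regularity conditions fail here, because the estimating function $\Log_xy$ is discontinuous in $x$. We shall see that its conclusion fails as well.

\medskip\noindent\textbf{Standing assumption.} \textit{We have $\mu=\psi\vol+\mu_*$, where $\psi\ge0$ is bounded and Borel, and $\mu_*\ge0$ has mass $\theta<1$. On an open set $W$, the function $\psi$ is continuous and $\mu_*$ vanishes.}

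\medskip
Put $\Omega=\{x\in\operatorname{int}K:C_x\subset W\}$, which is open by continuity of the cut time. If $\mu$ has a continuous density near $C_p$, with $p\in\operatorname{int}K$, and $\mu$ is not singular with respect to $\vol$, then such a decomposition exists with $p\in\Omega$. If $\mu$ has a continuous density on $M$, we may take $\theta=0$ and $W=M$. Nearby tangent spaces are always identified with $\R^m$ by a smooth orthonormal frame.

For $x\in\Omega$ the function $\Lambda_x(\lambda)=\log\int e^{\ip{\lambda}{\Log_xy}}d\mu(y)$ has positive definite Hessian. Let $\Omega_0$ be the set of $x\in\Omega$ for which it has a minimizer $\lambda_x$, and define
\[
I(x)=-\Lambda_x(\lambda_x),\qquad d\nu_x(y)=e^{I(x)+\ip{\lambda_x}{\Log_xy}}d\mu(y),\qquad V(x)=\Cov_{\nu_x}(\Log_xy).
\]
Thus $\int\Log_xy\,d\nu_x(y)=0$. By dominated convergence, $\Lambda$ and its $\lambda$-derivatives are continuous in $(x,\lambda)$. Hence $\Omega_0$ is open, and $\lambda_x$, $I$, $V$ and $\nu_x$ (in total variation) are continuous on it. Write
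\[
H(x,y)=\tfrac12\operatorname{Hess}_x\rho^2(x,y)\quad(y\notin C_x),\qquad A(x)=\int H(x,y)\,d\nu_x(y).
\]
The sign of $H$ is opposite to that in \cite{HLW24,Pal26}.

A point $y\in C_x$ is a \textit{cleave point} if exactly two minimizing geodesics $[0,1]\to M$ run from $x$ to $y$, and $y$ is conjugate to $x$ along neither. The cleave points form a smooth hypersurface $C'_x$, and $\mathcal H^{m-1}(C_x\setminus C_x')=0$; see \cite{Heb87} or \cite[Theorem~2.2]{AG11}. Let $w,w'$ be the two initial velocities, and let $b(y)$ be the norm of the difference of the two final velocities. Define a measure $\kappa_x$ on $\R^m\setminus\{0\}$ by
\begin{equation}\label{eq:kappa}
\kappa_x=\int_{C'_x}\Bigl(e^{\ip{\lambda_x}{w}}\delta_{w'-w}+e^{\ip{\lambda_x}{w'}}\delta_{w-w'}\Bigr)\frac{e^{I(x)}\psi(y)}{b(y)}\,d\mathcal H^{m-1}(y).
\end{equation}
Section~\ref{sec:pop} shows that $A(x)$ and $\int|a|\,d\kappa_x(a)$ are finite. Let $\{(a_j,s_j)\}$ be a Poisson process on $\R^m\times(0,\infty)$ with intensity $\kappa_x\otimes ds$. Our correction factor is
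\begin{equation}\label{eq:beta}
\beta(x)=\Pr\bigl(Z(v)\ge0\text{ for all }v\in\R^m\bigr),\qquad
Z(v)=\tfrac12\ip{A(x)v}{v}-\sum_j\bigl(\ip{a_j}{v}-s_j\bigr)_+ .
\end{equation}
On a bounded set of $v$, only finitely many terms of the sum are nonzero. The density of $\hat p_n$ will be approximated by
\begin{equation}\label{eq:saddle}
\bar f_n(x)=\Bigl(\frac n{2\pi}\Bigr)^{m/2}\,\frac{\beta(x)\det A(x)}{\sqrt{\det V(x)}}\;e^{-nI(x)} .
\end{equation}
The classical saddlepoint formula is \eqref{eq:saddle} without $\beta$. The table shows what each object becomes at $p$; its last three rows are proved below.

\begin{center}\small
\begin{tabularx}{\linewidth}{@{}ll>{\raggedright\arraybackslash}X@{}}
\toprule
At a point $x$ & At $p$, in the notation of \cite{Pal26} & Role\\
\midrule
$\nu_x$, $V(x)$, $I(x)$ & $\mu$, $V_0$, $0$ & tilted law, covariance, exponential rate\\
$A(x)$ & $\frac12A_\mu(p)$ & half the expected pointwise Hessian\\
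$\frac12\int aa^{\mathsf T}d\kappa_x(a)$ & $J_\mu(p)$ & cut-locus term\\
$Q_x(v)=\mathbb EZ(v)$ & $\frac12\ip{\Psi v}{v}$ & second-order term of $\frac12F_{\nu_x}$ at $x$\\
$\beta(x)\det A(x)$ & $\det\Psi$ & prefactor of the density\\
\bottomrule
\end{tabularx}
\end{center}

\section{Extension of the population expansion to tilted laws}\label{sec:pop}

Constants $c,C>0$ may change from line to line. They are uniform for $x$ in compact subsets of $\Omega_0$, and in Lemma~\ref{lem:geo} they depend only on $M$. For $y\notin C_x$ put
\[
h_x(v,y)=\tfrac12\rho^2(\Exp_xv,y)-\tfrac12\rho^2(x,y)+\ip{v}{\Log_xy}.
\]
We use the standard semiconcavity of squared distance \cite[Section~3]{CMS01}: there are $C_0,\delta_0>0$ such that $h_x(v,y)-C_0|v|^2$ is concave on $|v|\le\delta_0$, for all $x,y$. Also, at any point $z$, each minimizing vector $w'$ from $z$ to $y$ gives the supergradient $-w'$ of $\frac12\rho^2(\cdot,y)$, with a uniform quadratic remainder.

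Let $\ell_x(u)$ be the cut time in the unit direction $u$, and let $\sigma_x(u)$ be the least singular value of $d\Exp_x$ at $\ell_x(u)u$. Both are continuous in $(x,u)$. We give $y\notin C_x$ the coordinates $(u,t)$, $t>0$, and the weight $\chi$ defined by
\[
w=\Log_xy=(\ell_x(u)-t)u,\qquad \chi=\sigma_x(u)+t .
\]
For $y=x$ any $u$ will do.

\begin{lemma}\label{lem:geo}
After decreasing $\delta_0$, there is $C_1$ such that, for $y\notin C_x$ and $|v|\le\delta_0$,
\begin{gather}
|\det d_w\Exp_x|\le C\chi,\qquad \|H(x,y)\|\le C/\chi,\qquad |h_x(v,y)|\le C\min(|v|,|v|^2/t),\label{eq:geo1}\\
\bigl|h_x(v,y)-\tfrac12\ip{H(x,y)v}{v}\bigr|\le C|v|^3/\chi^3\qquad\text{if }t\chi\ge C_1|v|.\label{eq:geo2}
\end{gather}
\end{lemma}

\begin{proof}
Let $z=\Exp_xv$, and let $w'$ be any minimizing vector from $z$ to $y$, moved to $T_xM$ by parallel transport. We first show, by a corner-cutting argument in the manner of Mather's shortening lemma \cite[Chapter~8]{Vil09}, that
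\begin{equation}\label{eq:short}
|w'-w|\le C|v|/t .
\end{equation}
Let $\iota$ be the injectivity radius and take $\delta_0\le\iota/8$. If $|w|\le\iota/2$, then \eqref{eq:short} holds by smoothness. Otherwise write $w=ru$ and $w'=r'u'$ with $|u'|=1$, and let $\alpha$ be the angle between the final velocities of the two geodesics at $y$. Put $t'=\min(t,\iota/8)\ge ct$ and $y'=\Exp_x((r+t')u)$. Let $z'$ be the point of the geodesic from $z$ to $y$ at distance $\iota/8$ from $y$. Toponogov's hinge comparison with a hyperbolic plane, followed by two applications of semiconcavity, gives
\begin{align*}
\rho(z',y')&\le\iota/8+t'-ct'\alpha^2,\\
\rho(x,z')&\le r'-\iota/8+\ip{u'}{v}+C|v|^2,\\
r'&\le r-\ip uv+C|v|^2 .
\end{align*}
Since $r+t'=\rho(x,y')\le\rho(x,z')+\rho(z',y')$, we obtain $ct'\alpha^2\le|u'-u||v|+C|v|^2$. Running the geodesic flow backwards from $y$, and using $|r-r'|\le|v|$, gives $|u'-u|+|w'-w|\le C(\alpha+|v|)$. Hence $\alpha\le C|v|/t$, and \eqref{eq:short} follows.

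The same argument bounds the difference of the final velocities by $C|v|/t$. Letting $v\to0$ yields $\|d_x\Log_y\|\le C/t$. The adjoint of this map is $d_y\Log_x=(d_w\Exp_x)^{-1}$, since both represent the mixed derivative of $-\frac12\rho^2$. So the least singular value of $d_w\Exp_x$ is at least $ct$. It also differs from $\sigma_x(u)$ by at most $Ct$, and therefore lies between $c\chi$ and $C\chi$. This proves the determinant bound.

Embed $M$ in a Euclidean space. Let $\Phi(v,w')$ be the exponential, at $\Exp_xv$, of the parallel transport of $w'$. The map $\Phi$ has uniformly bounded second derivatives, and $\Phi(v,w')=\Phi(0,w)$. Implicit differentiation gives $\partial_w\Phi\circ H=\partial_v\Phi$ at $(0,w)$, where $H=H(x,y)$. Thus $\|H\|\le C/\chi$, and Taylor's formula gives
\[
|w'-w+Hv|\le C\bigl(|v|^2+|w'-w|^2\bigr)/\chi .
\]
Suppose $t\chi\ge C_1|v|$ with $C_1$ large. By \eqref{eq:short}, the last term is then at most $\frac12|w'-w|$. It follows that $|w'-w|\le C|v|/\chi$, and so $|w'-w+Hv|\le C|v|^2/\chi^3$. Finally, $h_x(v,y)=-\int_0^1\ip{w'_s-w}{v}\,ds$, where $w_s'$ corresponds to $sv$. This gives the remaining bounds.
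\end{proof}

We now integrate these estimates. There is a locally uniform $t_0>0$ such that the points with $t\le t_0$ lie in $W$. On that region $\nu_x$ has the density
\[
\omega_x(u,t)=e^{I(x)+\ip{\lambda_x}{w}}\psi(y)\,|\det d_w\Exp_x|\,|w|^{m-1}\le C\chi
\]
with respect to $du\,dt$, and this density is continuous in $(x,u,t)$ up to $t=0$. Elsewhere $\chi\ge t_0$. For small $\delta$ define the layer $\mathcal L_x(\delta)=\{t\chi\le C_1\delta\}$ and the function $E_\delta(y)=\delta\chi^{-3}\mathbf 1\{y\notin\mathcal L_x(\delta)\}$.

On the ray with direction $u$, the layer is an interval $0<t\le t_*$, where $t_*(\sigma+t_*)=C_1\delta$ and $\sigma=\sigma_x(u)$. Outside the layer, $\chi^2>C_1\delta$. Integrating along rays therefore gives
\begin{equation}\label{eq:int}
\nu_x(\mathcal L_x(\delta))\le C\delta,\qquad \int E_\delta\,d\nu_x\le C\sqrt\delta,\qquad \int\|H(x,y)\|^{3/2}d\nu_x(y)\le C .
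\end{equation}
In particular $A$ is continuous on $\Omega_0$, by uniform integrability. Since $t_*\le\min(C_1\delta/\sigma,\sqrt{C_1\delta})$, the bounds \eqref{eq:geo1} also give, for $|v|\le\delta$,
\begin{equation}\label{eq:ray}
\int_0^{t_*}\Bigl(\frac{|h_x(v,y)|}{\delta^2}+\|H(x,y)\|\Bigr)\omega_x(u,t)\,dt
\le C\sigma\Bigl(1+\log_+\frac{t_*}{\delta}\Bigr)+Ct_*\le C\bigl(\sqrt\sigma+\sqrt\delta\bigr).
\end{equation}
Taking $\delta=|v|$ in \eqref{eq:int} and \eqref{eq:ray}, and using \eqref{eq:geo2}, we get $\int|h_x(v,y)|\,d\nu_x\le C|v|^2$. As $|h_x|\le C|v|$, it follows that
\begin{equation}\label{eq:var}
\int h_x(v,y)^2\,d\nu_x(y)\le C|v|^3 .
\end{equation}

Next we express $\kappa_x$ in these coordinates. Call $u$ a \textit{cleave direction} if its cut point $y_u$ lies in $C_x'$. Almost every $u$ with $\sigma_x(u)>0$ is a cleave direction. Indeed, $\Exp_x$ is a local diffeomorphism at $\ell_x(u)u$, so the exceptions lie in countably many Lipschitz images of subsets of $C_x\setminus C'_x$.

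For a cleave direction put $w=\ell_x(u)u$, let $w'$ be the other minimizing vector, and set
\[
a(u)=w'-w,\qquad \gamma(u)=\frac{b(y_u)^2}{2\ell_x(u)} .
\]
By the implicit function theorem and compactness, $\frac12\rho^2=\min(\phi_1,\phi_2)$ near $(x,y_u)$, where $\phi_1,\phi_2$ are the smooth energies of the geodesics close to $w$ and $w'$. The $y$-gradient of $\phi_2-\phi_1$ is the difference of the final velocities. Hence the $t$-derivative of $\phi_2-\phi_1$ along the ray, at $t=0$, is $\gamma(u)$, and the ray makes an angle with cosine $b/(2\ell_x(u))$ with the normal of $C'_x$. Consequently $|\det d_w\Exp_x|\,\ell_x(u)^{m-1}du=\frac{b}{2\ell_x(u)}d\mathcal H^{m-1}$, and
\begin{equation}\label{eq:polar}
\kappa_x\text{ is the image of }\frac{\omega_x(u,0)}{\gamma(u)}\,du\text{ under }u\mapsto a(u).
\end{equation}
Taylor's formula and $\Exp_xw'=\Exp_xw$ give $\sigma_x(u)\le C|a(u)|$, and the geodesic flow gives $|a(u)|\le Cb(y_u)$. So $|a|\omega_x/\gamma$ is bounded, and $\int|a|\,d\kappa_x\le C$.

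Put $g(v;u,\tau)=(\ip{a(u)}{v}-\gamma(u)\tau)_+$ for cleave directions of $x$, and $g=0$ for the other directions. Set
\[
\varepsilon_T(v)=\int\!\!\int_T^\infty g(v;u,\tau)\,\omega_x(u,0)\,d\tau\,du .
\]
Then $\varepsilon_0(v)=\frac12\int\ip av_+^2\,d\kappa_x(a)$ is finite, and $\varepsilon_T(v)\to0$ as $T\to\infty$.

\begin{proposition}\label{prop:pop}
Let $x_k\to x$ in $\Omega_0$ and $0<\delta_k\to0$. For fixed $v\in\R^m$ and $T>0$, with the coordinates $(u,t)$ of $y$ taken at $x_k$,
\begin{equation}\label{eq:L1}
\limsup_k\frac1{\delta_k^2}\int\Bigl|h_{x_k}(\delta_kv,y)-\frac{\delta_k^2}2\ip{H(x_k,y)v}{v}+\delta_k\,g\Bigl(v;u,\frac t{\delta_k}\Bigr)\mathbf 1_{\{t\le T\delta_k\}}\Bigr|\,d\nu_{x_k}\le\varepsilon_T(v).
\end{equation}
Moreover, locally uniformly in $v$,
\begin{equation}\label{eq:Q}
\frac{F_{\nu_{x_k}}(\Exp_{x_k}\delta_kv)-F_{\nu_{x_k}}(x_k)}{2\delta_k^2}\longrightarrow Q_x(v)=\frac12\ip{A(x)v}{v}-\frac12\int\ip av_+^2\,d\kappa_x(a).
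\end{equation}
\end{proposition}

\begin{proof}
Write $\delta=\delta_k$. Fix $L\ge|v|$ so large that $\{t\le T\delta\}\subset\mathcal L_{x_k}(L\delta)$. By \eqref{eq:geo2} and \eqref{eq:int}, the complement of this layer contributes $O(\sqrt\delta)$ to \eqref{eq:L1}. Let $e_k(u)$ be the contribution of the part of the ray $u$ inside the layer. By \eqref{eq:ray} and the boundedness of $g$, we have $e_k(u)\le C_{L,T}(\sqrt{\sigma_{x_k}(u)}+\sqrt\delta)$. So $e_k$ is uniformly bounded, and $e_k(u)\to0$ if $\sigma_x(u)=0$.

Now let $u$ be a cleave direction of $x$. For large $k$, both $\tau=t/\delta$ and $H$ are bounded on this part of the ray. Let $s_k(t)$ be the value of $(\phi_2-\phi_1)(x_k,\cdot)$ along the ray. The cut point of the ray is conjugate along no minimizing geodesic, so both branches minimize there, and $s_k(0)=0$. Thus $s_k(\delta\tau)/\delta\to\gamma(u)\tau$ uniformly for bounded $\tau$. Expanding $\phi_1,\phi_2$ in their first argument gives
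\[
\delta^{-1}h_{x_k}(\delta v,y)=\min\bigl(0,\ s_k(\delta\tau)/\delta-\ip{a(u)}{v}\bigr)+o(1)=-g(v;u,\tau)+o(1).
\]
Hence $\limsup_k e_k(u)\le\omega_x(u,0)\int_T^\infty g\,d\tau$, and the reverse Fatou lemma proves \eqref{eq:L1}.

The left side of \eqref{eq:Q} equals $\delta^{-2}\int h_{x_k}(\delta v,y)\,d\nu_{x_k}$. Also $\delta^{-1}\int g\,\mathbf 1_{\{t\le T\delta\}}d\nu_{x_k}\to\varepsilon_0(v)-\varepsilon_T(v)$. Letting $T\to\infty$ gives \eqref{eq:Q} for each $v$. Pointwise convergence of uniformly semiconcave functions is locally uniform.
\end{proof}

If $p\in\Omega$ is critical for $F_\mu$, then $\lambda_p=0$ and $\kappa_p$ is symmetric under $a\mapsto-a$. In that case \eqref{eq:Q} is the known expansion \cite{Pal26,QYY26}
\begin{equation}\label{eq:peano}
F_\mu(\Exp_pv)=F_\mu(p)+\ip{\Psi v}{v}+o(|v|^2),\qquad \Psi=A(p)-\tfrac12\int aa^{\mathsf T}d\kappa_p(a).
\end{equation}
When $\lambda_x\ne0$, the two sides of $C_x'$ can carry different weights, and $Q_x$ need not be a quadratic form.

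\section{The saddlepoint formula and its consequences for local empirical Fr\'echet means}

Let $U$ be the set of $x\in\Omega_0$ that are nondegenerate minimizers for their own tilted law, in the sense that for some $c_x>0$
\begin{equation}\label{eq:growth}
F_{\nu_x}(z)-F_{\nu_x}(x)\ge c_x\,\rho^2(x,z)\qquad\text{for all }z\in K .
\end{equation}

\begin{theorem}[\textbf{Cut-locus-corrected saddlepoint formula}]\label{thm:main}
Under the standing assumption there are Borel functions $f_n\ge0$ on $\Omega_0$ such that
\begin{equation}\label{eq:dens}
0\le\Pr(\hat p_n\in B)-\int_Bf_n\,d\vol\le\theta^n\qquad\text{for every Borel set }B\subset\Omega_0,
\end{equation}
and the following hold.
\begin{enumerate}[label=\textup{(\roman*)},itemsep=2pt,topsep=3pt]
\item The set $U$ is open, and $\beta$ and $\det A$ are continuous and positive on $U$. With $\bar f_n$ as in \eqref{eq:saddle},
\[
f_n(x)/\bar f_n(x)\longrightarrow1\qquad\text{uniformly on compact subsets of }U.
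\]
\item If $x\in\Omega_0$ does not minimize $F_{\nu_x}$ over $K$, then $f_n(x)e^{nI(x)}\to0$ exponentially fast.
\end{enumerate}
\end{theorem}

When $\theta=0$, the function $f_n$ is exactly the density of $\hat p_n$ on $\Omega_0$. Part (ii) shows that a minimality condition such as \eqref{eq:growth} cannot be omitted.

We first study the constant $\beta$. Part (ii) of the next result is an identity of ballot type. In dimension one, with jumps of a single size, it is equivalent to a formula of Vysotsky \cite{Vys07}.

\begin{proposition}\label{prop:ballot}
Let $A$ be a symmetric matrix, and let $\kappa$ be a measure on a bounded subset of $\R^m\setminus\{0\}$ with $\int|a|\,d\kappa<\infty$. Define $Z$ and $\beta$ from $(A,\kappa)$ as in \eqref{eq:beta}, and suppose that $Q(v)=\mathbb EZ(v)>0$ for $v\ne0$.
\begin{enumerate}[label=\textup{(\roman*)},itemsep=2pt,topsep=3pt]
\item We have $\beta>0$, and $\beta=1$ if and only if $\kappa=0$.
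\item If $\kappa$ is symmetric, then $\beta\det A=\det(A-J)$, where $J=\frac12\int aa^{\mathsf T}d\kappa$.
\end{enumerate}
\end{proposition}

\begin{proof}
The hypothesis on $Q$ makes $A$ positive definite. Let $S(v)$ be the sum in \eqref{eq:beta}. The variable $R^{-2}S(Rv)$ has constant mean and variance $O(1/R)$, so it converges almost surely along $R=k^2$. Since $S(Rv)$ is nondecreasing in $R$ and convex in $v$, the convergence holds for all $R\to\infty$, locally uniformly in $v$. Thus, almost surely,
\begin{equation}\label{eq:lln}
Z(v)=Q(v)+o(|v|^2)\qquad(|v|\to\infty).
\end{equation}

(i) Choose $R$ such that $Z\ge0$ outside the ball $B_R$ with probability at least $\frac12$. Deleting the points with $s_j\le R|a_j|$ increases $Z$ and makes it nonnegative on $B_R$. Those points are independent of the others, so $\beta\ge\frac12\exp(-R\int|a|\,d\kappa)$. If $\kappa\ne0$, then with positive probability some point has $s_j<\frac12\ip{A^{-1}a_j}{a_j}$, and then $Z(A^{-1}a_j)<0$.

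(ii) Let $\Gamma$ be the set of $v_0$ that lie on none of the hyperplanes $\ip{a_j}{\cdot}=s_j$ and whose tangent plane lies below $Z$ everywhere. For fixed $v_0$, the function $Z(v_0+v)-Z(v_0)-\ip{\nabla Z(v_0)}{v}$ has the form \eqref{eq:beta}, with $(a_j,s_j)$ replaced by $\pm(a_j,s_j-\ip{a_j}{v_0})$. The sign is chosen to make the second entry positive. This map preserves $\kappa\otimes ds$ by symmetry, so $\Pr(v_0\in\Gamma)=\beta$.

By \eqref{eq:lln}, the function $Z-\ip\zeta\cdot$ has a minimizer $v(\zeta)$ for each $\zeta$. These minimizers are locally bounded in $\zeta$ and satisfy $v(\zeta)=(A-J)^{-1}\zeta+o(|\zeta|)$. The minimizer is unique for almost every $\zeta$, because the Legendre transform of $Z$ is differentiable almost everywhere. A minimizer cannot lie on a concave kink, so the minimizers are exactly the points of $\Gamma$ with $\nabla Z=\zeta$. Off the hyperplanes, $\nabla Z$ has derivative $A$. The area formula gives, almost surely,
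\[
\det A\,\Leb(\Gamma\cap B_R)=\Leb\{\zeta:v(\zeta)\in B_R\}=(1+o(1))\det(A-J)\Leb(B_R).
\]
Divide by $\Leb(B_R)$ and take expectations, using bounded convergence.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We write the density exactly as a conditional expectation, and then compute its limit.
\begin{enumerate}[label=\textup{(\alph*)},leftmargin=*,itemsep=5pt,topsep=3pt]

\item \textbf{Stability of quadratic growth.} Let $x\in U$. Then $Q_x(v)\ge\frac12c_x|v|^2$, so $A(x)$ is positive definite and $\beta(x)>0$. There is $\epsilon>0$ such that \eqref{eq:growth} holds at all $x'$ near $x$, with constant $c_x/2$, for $\rho(x',z)\le\epsilon$. Otherwise there would be counterexamples $x_k\to x$, $z_k=\Exp_{x_k}v_k$ with $v_k\to0$, contradicting \eqref{eq:Q} with $\delta_k=|v_k|$. For $\rho(x',z)\ge\epsilon$ the same inequality holds near $x$, because $F_{\nu_{x'}}\to F_{\nu_x}$ uniformly. So $U$ is open, and $c_x$ can be chosen locally uniformly.

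\item \textbf{An exact formula.} We adapt the change of variables behind \cite{Sko90,JW98,AFR00}. Expand $\mu^{\otimes n}=\sum_{\mathcal I\subset\{1,\dots,n\}}\mu_{\mathcal I}$, where $\mu_{\mathcal I}$ has the factor $\psi\vol$ at the indices in $\mathcal I$ and $\mu_*$ at the others. The term $\mu_\emptyset$ has mass $\theta^n$. For $\mathcal I\ne\emptyset$, pick $j\in\mathcal I$ and freeze the observations $y_i$, $i\ne j$.

The minimizer is unique for almost every $y_j$, by an argument of McCann \cite{McC01}. Namely, $\varphi(y_j)=\frac n2\min_KF_n$ is Lipschitz. Where it is differentiable, every minimizing vector from $y_j$ to a minimizer gives a supergradient of $\varphi$. So every minimizer equals $\Exp_{y_j}(-\nabla\varphi(y_j))$.

Let $\mathcal E_x$ be the event that $x\in\operatorname{int}K$ minimizes $F_n$ over $K$. On $\mathcal E_x$ the symmetric second difference quotients of $F_n$ at $x$ are nonnegative. Those of each summand are bounded above, and hence also below. At a point of $C_y$, however, these quotients of $\rho^2(\cdot,y)$ are unbounded below \cite[Proposition~2.5]{CMS01}. Thus, on $\mathcal E_x$, no $y_i$ lies in $C_x$, and with $w_i=\Log_xy_i$,
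\begin{equation}\label{eq:Hbar}
\sum_iw_i=0,\qquad 0\preceq\bar H:=\frac1n\sum_iH(x,y_i)\preceq 2C_0\operatorname{Id}.
\end{equation}
In particular $y_j=Y(x):=\Exp_x(-\sum_{i\ne j}\Log_xy_i)$. The map $Y$ is smooth on the open set where the logarithms are defined and $-\sum_{i\neq j}\Log_xy_i$ lies in the injectivity domain. Differentiating $\sum_iw_i=0$ gives $dY=d_{w_j}\Exp_x\circ\,n\bar H$.

For $x\in\Omega_0$ split $\nu_x=\nu'+\nu''$ according to $\mu=\psi\vol+\mu_*$, and move these measures to $\R^m$ by $\Log_x$. Then $\nu'$ has a bounded Lebesgue density $q$, and $\nu''$ has mass at most $\theta'<1$, locally uniformly in $x$. Let $N_{\mathcal I}$ be the measure on $\{\sum_iw_i=0\}$ given by
\[
q\Bigl(-\sum_{i\ne j}w_i\Bigr)\prod_{i\in\mathcal I\setminus\{j\}}q(w_i)\,dw_i\prod_{i\notin\mathcal I}d\nu''(w_i).
\]
It does not depend on $j\in\mathcal I$, since changing $j$ is an affine substitution with Jacobian one. Hence $N=\sum_{\mathcal I\ne\emptyset}N_{\mathcal I}$ is exchangeable. On $\{\sum_iw_i=0\}$ the product of the $n$ tilting factors is $e^{nI(x)}$. The area formula for $Y$, Fubini's theorem and summation over $\mathcal I$ now give \eqref{eq:dens} with
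\begin{equation}\label{eq:exact}
f_n(x)=n^me^{-nI(x)}\int\mathbf 1_{\mathcal E_x}\det\bar H\,dN .
\end{equation}

\item \textbf{The conditioned sample.} Put $q_k=\sum_{j=1}^k\binom kjq^{*j}*(\nu'')^{*(k-j)}$, so that $N$ has mass $q_n(0)$. Let $\varphi_V$ be the density of $N_m(0,V)$. The classical local limit argument gives
\begin{equation}\label{eq:llt}
\sup_z\bigl|k^{m/2}q_k(\sqrt k\,z)-\varphi_{V(x)}(z)\bigr|\to0\qquad\text{locally uniformly in }x\in\Omega_0 .
\end{equation}
We check the uniformity. The term $j=1$ is $O(k\theta'^{\,k-1})$. The sum of the other terms is continuous, and its Fourier transform is bounded by $k^2|\hat q|^2(|\hat q|+|\widehat{\nu''}|)^{k-2}$. The functions $q$ are uniformly bounded, have uniformly bounded supports, and have masses bounded below. Hence $\int|\hat q|^2\le C$, and $|\hat q(\zeta)|\le\hat q(0)-c_\epsilon$ for $|\zeta|\ge\epsilon$. So these frequencies contribute an exponentially small amount. For $|\zeta|\le\epsilon$ the transform is $(\hat q+\widehat{\nu''})^k+O(k\theta'^{\,k-1})$. Taylor expansion of this characteristic function of a bounded centered vector gives \eqref{eq:llt}.

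Let $P_n=N/q_n(0)$ and $k\le\lceil n/2\rceil$. The sets $\mathcal I\not\subset\{1,\dots,k\}$ contribute
\[
\frac{q_{n-k}(-w_1-\dots-w_k)}{q_n(0)}\,d\nu_x^{\otimes k}
\]
to the law of the first $k$ observations under $P_n$. The other sets contribute mass at most $Ck\theta'^{\,n-k}/q_n(0)$. Therefore, uniformly over events $E$ that depend on $k$ observations,
\begin{align}
P_n(E)&\le C\,\nu_x^{\otimes k}(E)+Ce^{-cn}&&\text{for }k\le\lceil n/2\rceil,\label{eq:half}\\
P_n(E)&=(1+o(1))\,\nu_x^{\otimes k}(E)+O(e^{-cn})&&\text{for fixed }k.\label{eq:few}
\end{align}
We estimate sums under $P_n$ by applying \eqref{eq:half} to each half of the sample.

This already proves (ii). If $F_{\nu_x}(z)<F_{\nu_x}(x)$ for some $z\in K$, then $P_n(\mathcal E_x)$ is exponentially small by Hoeffding's inequality, and $\det\bar H$ is bounded on $\mathcal E_x$.

For (i), fix a sequence $x_n\to x\in U$, and from now on take $P_n$ and $\bar H$ at $x_n$. The moment bound in \eqref{eq:int} and \eqref{eq:half} give $\bar H\to A(x)$ in $P_n$-probability. By \eqref{eq:Hbar}--\eqref{eq:llt}, it remains to prove
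\begin{equation}\label{eq:goal}
P_n(\mathcal E_{x_n})\to\beta(x).
\end{equation}
Indeed, convergence along all such sequences implies that the limit is continuous and that the convergence is uniform on compact sets. Put
\[
Z_n(v)=n\sum_{i=1}^nh_{x_n}(v/n,y_i).
\]
Under $P_n$ this equals $\frac{n^2}2\{F_n(\Exp_{x_n}(v/n))-F_n(x_n)\}$. The function $Z_n-C_0|v|^2$ is concave.

\item \textbf{No competitor lies at distance much larger than $1/n$.} Fix a small $\epsilon>0$. A finite net, the Lipschitz bound for $\rho^2$ and \eqref{eq:half} show that $\sup_K|F_n-F_{\nu_{x_n}}|\to0$ in $P_n$-probability. By (a), with probability tending to one, $F_n(z)>F_n(x_n)$ for all $z\in K$ with $\rho(z,x_n)\ge\epsilon$.

Under $\nu_{x_n}^{\otimes n}$ and for $|v|\le3\epsilon n$, the mean of $Z_n(v)$ is at least $c_1|v|^2$ by (a), with $c_1>0$. Its variance is at most $C|v|^3$ by \eqref{eq:var}. Let $R\ge1$. For each $r=2^jR\le\epsilon n$, $j\ge0$, cover the shell $r\le|v|\le2r$ by a bounded number of cubes that meet it and have diameter $\epsilon_1r$. Here $\epsilon_1\le\frac12$ is fixed with $C_0\epsilon_1^2<c_1/8$.

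Suppose that, at every vertex, each half-sum of $Z_n$ is within $c_1r^2/16$ of its mean under the product law. Then $Z_n\ge c_1r^2/8$ at the vertices, and concavity gives $Z_n\ge c_1r^2/8-C_0\epsilon_1^2r^2>0$ on the shell. By Chebyshev's inequality the supposition fails with probability at most $C/r$ under the product law. Summing over $j$, and then applying \eqref{eq:half}, we obtain
\begin{equation}\label{eq:far}
\limsup_nP_n\bigl(F_n(z)<F_n(x_n)\text{ for some }z\in K\text{ with }\rho(z,x_n)\ge R/n\bigr)\le C/R .
\end{equation}

\item \textbf{No competitor lies at distance much smaller than $1/n$.} Let $0<\eta<1$. By \eqref{eq:int} and \eqref{eq:half}, the layer $\mathcal L_{x_n}(\eta/n)$ contains an observation with probability at most $C\eta+o(1)$. If it contains none, then \eqref{eq:geo2} gives
\[
Z_n(v)\ge\tfrac12\ip{\bar Hv}{v}-\frac{C|v|^2}{n}\sum_iE_{\eta/n}(y_i)\qquad(|v|\le\eta).
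\]
The average of the $E_{\eta/n}(y_i)$ tends to zero in probability by \eqref{eq:int}, and $\bar H\to A(x)\succ0$. Hence
\begin{equation}\label{eq:near}
\limsup_nP_n\bigl(Z_n(v)<0\text{ for some }|v|\le\eta\bigr)\le C\eta .
\end{equation}

\item \textbf{The Poisson limit at scale $1/n$.} Let $(u_i,t_i)$ be the coordinates of $y_i$ at $x_n$, and fix $T$. Under $\nu_{x_n}$, the pair $(u_i,nt_i)$ has density $n^{-1}\omega_{x_n}(u,\tau/n)$ on $S^{m-1}\times(0,T]$, and $\omega_{x_n}(u,\tau/n)\to\omega_x(u,0)$ uniformly. By \eqref{eq:few}, every factorial moment measure of these points under $P_n$ converges in total variation to that of a Poisson process with intensity $\omega_x(u,0)\,du\,d\tau$. The Bonferroni inequalities then give convergence of the Laplace functionals, for all bounded measurable nonnegative test functions.

Write
\[
Z_n(v)=\tfrac12\ip{\bar Hv}{v}-\sum_ig(v;u_i,nt_i)\mathbf 1_{\{nt_i\le T\}}+\sum_i\Delta_{n,i}.
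\]
By \eqref{eq:L1} with $\delta_n=1/n$, the mean of $\sum_i|\Delta_{n,i}|$ under the product law is at most $\varepsilon_T(v)+o(1)$. So \eqref{eq:half} makes this sum negligible under $P_n$ as $n\to\infty$ and then $T\to\infty$. In the Poisson limit, the terms with $\tau>T$ have total mean $\varepsilon_T(v)$. By \eqref{eq:polar}, the map $(u,\tau)\mapsto(a(u),\gamma(u)\tau)$ sends the limiting intensity to $\kappa_x\otimes ds$. Therefore the finite-dimensional laws of $Z_n$ converge to those of $Z$.

A concave function that vanishes at $0$, and is bounded at the vertices of a centered cube, has a controlled Lipschitz constant on the cube of half the size. Thus $Z_n$ is tight, and $Z_n\to Z$ in law for uniform convergence on compact sets.

Let $\mathcal A=\{\eta\le|v|\le R\}$. Only finitely many Poisson points affect $Z$ on $\mathcal A$, and
\[
\min_{\mathcal A}Z=\min_{\mathcal J}\Bigl\{\sum_{j\in\mathcal J}s_j+\min_{v\in\mathcal A}\Bigl(\tfrac12\ip{A(x)v}{v}-\sum_{j\in\mathcal J}\ip{a_j}{v}\Bigr)\Bigr\},
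\]
where $\mathcal J$ runs over the subsets of these points. The term $\mathcal J=\emptyset$ is positive. Given the number of these points and their marks $a_j$, the $s_j$ have a joint density, so every other term is almost surely nonzero. It follows that $P_n(Z_n\ge0\text{ on }\mathcal A)\to\Pr(Z\ge0\text{ on }\mathcal A)$. The last probability decreases to $\beta(x)$ as $\eta\downarrow0$ and $R\uparrow\infty$. Together with \eqref{eq:far} and \eqref{eq:near}, this proves \eqref{eq:goal}.\qedhere
\end{enumerate}
\end{proof}

\begin{remark}[\textbf{On the size of the correction}]\label{rem:size}
Let $x\in U$. By Proposition~\ref{prop:ballot}(i), the classical saddlepoint formula is asymptotically correct at $x$ exactly when $\psi$ vanishes $\mathcal H^{m-1}$-almost everywhere on $C_x$. This is always so on round spheres of dimension at least two.

For explicit bounds, replace the two weights $e^{\ip{\lambda_x}{w}}$ and $e^{\ip{\lambda_x}{w'}}$ in \eqref{eq:kappa} by their minimum, or by their maximum. This gives symmetric measures $\kappa_x^-\le\kappa_x\le\kappa_x^+$. Put $J^\pm(x)=\frac12\int aa^{\mathsf T}d\kappa_x^\pm$. Since $\beta$ decreases as the intensity increases,
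\begin{equation}\label{eq:bracket}
\det\bigl(A(x)-J^+(x)\bigr)\le\beta(x)\det A(x)\le\det\bigl(A(x)-J^-(x)\bigr),
\end{equation}
where the left inequality requires $A(x)-J^+(x)\succ0$.
\end{remark}

\begin{corollary}[\textbf{Sharp asymptotics for local and global means}]\label{cor:local}
Suppose that $\mu$ has a continuous density near $C_p$ and is not singular with respect to $\vol$. Let $p\in\operatorname{int}K$ be the unique minimizer of $F_\mu$ over $K$, and let $\Psi$ be positive definite. Then $p\in U$, and there are $r_0>r_1>0$, independent of $n$, with the following properties.
\begin{enumerate}[label=\textup{(\roman*)},itemsep=2pt,topsep=3pt]
\item $f_n/\bar f_n\to1$ uniformly on $\overline B_{r_0}(p)$.
\item Uniformly in $0\le r\le r_1$,
\[
\Pr\bigl(\rho(\hat p_n,p)>r\bigr)=(1+o(1))\int_{r<\rho(x,p)\le r_0}\bar f_n(x)\,d\vol(x).
\]
\item The convergence \eqref{eq:clt} holds in total variation.
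\end{enumerate}
\end{corollary}

By \eqref{eq:peano}, a small ball around any critical point with $\Psi\succ0$ is an admissible $K$. This is the setting of \cite[Corollary~1]{Pal26}. If $p$ is the unique global mean, then $K=M$ is admissible too.

\begin{proof}
Since $\mu(C_p)=0$, the function $F_\mu$ is differentiable at $p$, so $\lambda_p=0$ and $\nu_p=\mu$. Then \eqref{eq:peano} and compactness give \eqref{eq:growth}. Hence $p\in U$, and (i) holds for any closed ball inside $U$.

For (ii), a finite net and Hoeffding's inequality give $\Pr(\rho(\hat p_n,p)>r_0)+\theta^n\le Ce^{-c_2n}$ for some $c_2>0$. Choose $r_1<r_0/2$ such that $I\le c_2/2$ on $B_{2r_1}(p)$. For $r\le r_1$ the integral in (ii) is then at least $ce^{-c_2n/2}$. So (ii) follows from (i) and \eqref{eq:dens}.

For (iii), the functions $\delta^{-2}\{F_\mu(\Exp_p\delta v)-F_\mu(p)\}$ are differentiable and uniformly semiconcave, and they converge to $\ip{\Psi v}{v}$. Their gradients therefore converge locally uniformly. For $x=\Exp_pv$ this gives $\nabla\Lambda_x(0)=-\frac12\nabla F_\mu(x)=-\Psi v+o(|v|)$. Since $\nabla^2\Lambda_x(\lambda)\to V_0$ as $(x,\lambda)\to(p,0)$,
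\[
I(\Exp_pv)=\tfrac12\ip{V_0^{-1}\Psi v}{\Psi v}+o(|v|^2).
\]
Proposition~\ref{prop:ballot}(ii) gives $\beta(p)\det A(p)=\det\Psi$. Hence $n^{-m/2}f_n(\Exp_p(v/\sqrt n))$ converges pointwise to the density of $N_m(0,\Psi^{-1}V_0\Psi^{-1})$. The Jacobian of $\Exp_p$ at $v/\sqrt n$ tends to one, and Scheff\'e's lemma finishes the proof.
\end{proof}

\noindent\emph{Scope.} The only hypothesis added to those of \cite{Pal26} is that $\mu$ is not purely singular. This holds automatically whenever $J_\mu(p)\ne0$. Some such hypothesis is needed, since $\hat p_n$ is discrete when $\mu$ is. We do not give a rate for the relative error. We also do not treat points that minimize their tilted Fr\'echet function without satisfying \eqref{eq:growth}, such as smeary means.

\section{The correction factor on $S^1$ and $\mathbb{RP}^2$}

\noindent\textbf{The circle.} Let $M=\R/2\pi\mathbb Z$, for which the corrected CLT is due to Hotz and Huckemann \cite{HH15}. Here $A=1$, the two minimizing vectors to the antipode are $\pm\pi$, and $b=2\pi$. Thus
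\[
\kappa_x=\frac{\alpha_+\delta_{-2\pi}+\alpha_-\delta_{2\pi}}{4\pi^2},\qquad \alpha_\pm=2\pi\,\psi(x+\pi)\,e^{I(x)\pm\pi\lambda_x}.
\]
We have $Q_x(v)=\frac12(1-\alpha_\mp)v^2$ for $\pm v>0$, so $\alpha_\pm<1$ on $U$. The restrictions of $Z$ to the two half-lines are independent. Hence $\beta=B(\alpha_+)B(\alpha_-)$, where $B(\alpha)$ is the one-sided probability. Proposition~\ref{prop:ballot}(ii), applied with equal weights, gives $B(\alpha)^2=1-\alpha$. Therefore, locally uniformly on $U$,
\[
f_n(x)=(1+o(1))\sqrt{\frac{n\,(1-\alpha_+)(1-\alpha_-)}{2\pi V(x)}}\;e^{-nI(x)} .
\]
The correction is the \textit{geometric} mean of the two one-sided second derivatives of $\frac12F_{\nu_x}$ at $x$. Inserting the corrected Hessian $A-\frac12\int a^2d\kappa_x$ into the classical formula would give their \textit{arithmetic} mean. The two agree at $p$. In the setting of Corollary~\ref{cor:local} with $\psi(p+\pi)>0$, they differ at every nearby $x\neq p$, because $\lambda_x\ne0$ there. So the Hessian correction that suffices for the CLT gives the wrong constant for large deviations.

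\medskip\noindent\textbf{The projective plane.} Let $f$ be a continuous even probability density on $S^2$, so that the induced density on $\mathbb{RP}^2$ is $\psi([y])=2f(y)$. Represent $x$ by a unit vector and identify its tangent plane with $x^\perp$. The cut points are the classes $[y]$ with $y\in S^2\cap x^\perp$. All are cleave points, with minimizing vectors $\pm\frac\pi2y$ and $b=\pi$. With $dl$ denoting arclength,
\begin{align*}
\kappa_x&=\frac2\pi\int_{S^2\cap x^\perp}\delta_{-\pi y}\,e^{I(x)+\frac\pi2\ip{\lambda_x}{y}}f(y)\,dl(y),\\
J^\pm(x)&=\pi\int_{S^2\cap x^\perp}yy^{\mathsf T}\,e^{I(x)\pm\frac\pi2|\ip{\lambda_x}{y}|}f(y)\,dl(y).
\end{align*}
At a critical point both matrices $J^\pm$ reduce to the matrix $J_\mu$ of \cite[Section~4]{Pal26}, and the bounds \eqref{eq:bracket} coincide.

For the mixture studied there, the numerical entries of \cite[Table~1]{Pal26} give $\beta\approx0.778$ at the global candidate and $\beta\approx0.768$ at the nonglobal local minimum. We have not recomputed those entries. Granting them, the uncorrected saddlepoint formula overstates the density of the corresponding local empirical mean near either point by about $30\%$ as $n\to\infty$.

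\end{document}
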